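\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\I}{\mathcal{I}}
\newcommand{\set}[2]{\left\{#1 \;\middle|\; #2\right\}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A pigeonhole proof for robust selection\\ with information discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of selecting $p$ out of $n$ items at minimum cost when
up to $\Gamma$ items may fail and at most $b$ failures are tolerated among the
selected ones. Before selecting, one may query $q$ items to learn which of them
fail. Chen, Goerigk and Poss determined an optimal query set and the optimal
value of this problem. Their proof finds the adversary's best reply through
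linear programming duality and then maximizes a piecewise cost function. We
replace both steps by one application of the pigeonhole principle. The new
proof is self-contained, and it also decides feasibility for every number of
items.
\end{abstract}

\section{Introduction}

In robust optimization with budgeted uncertainty~\cite{BS}, a solution must
withstand an adversary who can alter up to $\Gamma$ coefficients of the problem.
Decision-dependent information discovery~\cite{VGY} lets the decision maker
inspect some of these coefficients first. The result is a game with four moves:
the decision maker asks, the adversary answers, the decision maker commits to a
solution, and the adversary fixes the coefficients that remain hidden.

Chen, Goerigk and Poss~\cite{CGP} studied the following game of this kind. There
are $n$ items, indexed by $[n]=\{1,\dots,n\}$, with real costs $c_1,\dots,c_n$,
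and there are non-negative integers $p\le n$, $b$, $q$ and $\Gamma$. A
\emph{selection} is a set $S$ of $p$ items, and its cost is
$c(S)=\sum_{i\in S}c_i$. A \emph{scenario} is a set $D$ of at most $\Gamma$
items, which are said to fail; the other items work. Querying a set
$I\subseteq[n]$ returns the \emph{answer} $F=D\cap I$, so the possible answers
are the subsets of $I$ with at most $\Gamma$ elements. A selection $S$ is
\emph{safe} for $(I,F)$ if
\[
|S\cap D|\le b\quad\text{for every scenario $D$ with $D\cap I=F$.}
\]
The cost of the query set $I$ is
\[
\Phi(I)=\max_{F\subseteq I,\ |F|\le\Gamma}\
\min\set{c(S)}{S\text{ is a safe selection for }(I,F)},
\]
where $\min\emptyset=+\infty$. Given a family $\I$ of admissible query sets, the
problem with \emph{constraint uncertainty} is
\begin{equation}\label{eq:CU}\tag{CU}
\min_{I\in\I}\ \Phi(I),
\end{equation}
and it is \emph{feasible} if its value is finite. This is the model
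of~\cite{CGP}, with binary vectors replaced by their supports.

The main theorem of that paper~\cite[Theorem~2]{CGP} concerns the family
\[
\I^{SEL}=\set{I\subseteq[n]}{|I|\le q}.
\]
Let $c_1\le\dots\le c_n$, $n\ge p+q$, $p>b$ and $\Gamma>b$, and let the problem
be feasible. The theorem states that $I^*=\{b+1,\dots,b+q\}$ is an optimal query
set and that the optimal value is
\begin{equation}\label{eq:V}
V=\sum_{i=1}^{b}c_i+\sum_{i=\Gamma+1}^{p+\Gamma-b}c_i.
\end{equation}
In~\cite{CGP}, feasibility is assumed in the first line of the proof rather than
in the statement. It cannot be dropped, as the case $q=0$ shows. The theorem
yields a linear-time algorithm by way of the following classical result, which
we use only for the running time.

\begin{theorem}[\cite{BFPRT}]\label{thm:rank}
Given $n$ elements of a totally ordered set and $k\in[n]$, the element of rank
$k$ can be found in time $O(n)$.
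\end{theorem}

\paragraph{Contributions and structure of the paper}
We give a short proof of the theorem of Chen, Goerigk and Poss. In the original
proof, which is the only earlier one we know, most of the work goes into
evaluating $\Phi(I^*)$. One first shows that the adversary should place the
revealed failures on the cheapest queried items~\cite[Proposition~6]{CGP}. That
step uses a robust counterpart from~\cite{ALT}, total unimodularity, linear
programming duality and an exchange argument with five cases. One then computes
the cheapest safe selection for each number of revealed failures, and maximizes
the resulting three-piece formula.

Our proof computes a best reply for neither player. Among $p+\Gamma-2b-1$ queried
items, either $p-b$ work or $\Gamma-b$ fail. We keep the former or discard the
latter, and each choice gives a safe selection of cost at most $V$. This
argument is in Section~\ref{sec:sel}. The matching lower bounds, on the cost and
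on the number of queries, are proved in Section~\ref{sec:basic}. The two
adversary strategies used there are taken from the proofs of Theorem~2 and
Proposition~4 of~\cite{CGP}. We do not need the hypothesis $n\ge p+q$.
Section~\ref{sec:conc} concludes.

\paragraph{Additional references}
The alternative between many working and many failed components is the standard
stopping rule for testing $k$-out-of-$n$ systems; see, for example,~\cite{NRS}.
Our two reasons for a selection to be safe correspond to the two subproblems of
the robust counterpart in~\cite[Section~3.3.1]{CGP}. For information discovery
with uncertain costs, exact algorithms are given in~\cite{OPR,PGDT}. Chen,
German, Omer and Poss~\cite{CGOP} recently proved that, with a continuous budget,
that variant is NP-complete already when two items are selected.

\paragraph{Further notation}
We let $[0]=\emptyset$ and write
\[
r=p-b,\qquad s=\Gamma-b,\qquad m=b+r+s.
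\]
Note that $m=p+s=\Gamma+r$, and that the second sum in~\eqref{eq:V} runs over
the last $r$ elements of $[m]$.

\section{Constraint uncertainty}

\subsection{Basic properties}\label{sec:basic}

When $b\ge\min\{p,\Gamma\}$, every selection is safe, so queries are useless and
the $p$ cheapest items are optimal. We set this case aside and number the items
by cost.

\begin{assumption}\label{ass}
We have $r\ge1$, $s\ge1$ and $c_1\le\dots\le c_n$.
\end{assumption}

By letting the cheapest items fail, the adversary forces a cost of at least $V$.

\begin{observation}\label{obs:cost}
If $\Phi(I)$ is finite, then $n\ge m$ and $\Phi(I)\ge V$.
\end{observation}

\begin{proof}
Take the scenario $D=[\Gamma]\cap[n]$, and let $S=\{j_1<\dots<j_p\}$ be a
cheapest safe selection for $(I,D\cap I)$. Since $|S\cap D|\le b$, we have
$j_{b+1}>\Gamma$. Hence $j_{b+k}\ge\Gamma+k$ for $k\in[r]$, and clearly
$j_k\ge k$ for $k\in[b]$. It follows that $n\ge j_p\ge m$ and
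$\Phi(I)\ge c(S)\ge V$.
\end{proof}

By revealing few items of each kind, the adversary defeats every small query
set.

\begin{proposition}\label{prop:size}
If $\Phi(I)$ is finite, then $|I|\ge r+s-1$.
\end{proposition}

\begin{proof}
Otherwise, partition $I$ into sets $W$ and $F$ with $|W|\le r-1$ and
$|F|\le s-1$. Any selection $S$ contains a set $T$ of $p-(r-1)=b+1$ items outside
$W$. The set $D=F\cup T$ satisfies $|D|\le s+b=\Gamma$, $D\cap I=F$ and
$|S\cap D|>b$. So no selection is safe for $(I,F)$.
\end{proof}

\subsection{Selection query sets}\label{sec:sel}

Both bounds are attained by querying the $r+s-1$ consecutive items
\[
J=\{b+1,\dots,m-1\}.
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, problem~\eqref{eq:CU} with $\I=\I^{SEL}$ is feasible
if and only if $n\ge m$ and $q\ge r+s-1$. In that case its value is $V$, and
every $I\in\I^{SEL}$ that contains $J$ is optimal.
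\end{theorem}

\begin{proof}
By Observation~\ref{obs:cost} and Proposition~\ref{prop:size}, the two conditions
are necessary and no query set costs less than $V$. Suppose that the conditions
hold, so that $J\in\I^{SEL}$. Let $I\supseteq J$ and let $F$ be any answer. It
remains to find a safe selection of cost at most $V$. Since $|J|=r+s-1$, one of
the following cases occurs. In each of them, $D$ denotes an arbitrary scenario
with $D\cap I=F$.
\begin{itemize}
\item There is a set $W\subseteq J\setminus F$ of $r$ working items. Take
$S=[b]\cup W$. Then $S\cap D\subseteq[b]$, so $S$ is safe.
\item There is a set $T\subseteq J\cap F$ of $s$ failed items. Take
$S=[m]\setminus T$. Then $|S\cap D|\le|D\setminus T|\le\Gamma-s=b$, so $S$ is
safe.
\end{itemize}
In both cases, $S$ consists of $[b]$ and $r$ other items of $[m]$. These $r$
items cost no more than the last $r$ items of $[m]$, and therefore $c(S)\le V$.
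\end{proof}

Theorem~\ref{thm:main} contains~\cite[Theorem~2]{CGP}. Indeed, if $n\ge p+q$, then
$I^*=\{b+1,\dots,b+q\}$ belongs to $\I^{SEL}$, and if the problem is feasible,
then $q\ge|J|$ and so $I^*\supseteq J$. We also recover the feasibility
conditions of~\cite[Proposition~4]{CGP} for $\I^{SEL}$, which read $q\ge s$ and
$q\ge r+s-1$ in our notation. The second implies the first, and together with
$n\ge p+q$ it gives $n\ge p+s=m$.

As in~\cite{CGP}, the solution can be computed without sorting.

\begin{corollary}
For $\I=\I^{SEL}$ and unsorted costs, time $O(n)$ suffices to decide whether
problem~\eqref{eq:CU} is feasible and, if so, to find its value and an optimal
query set.
\end{corollary}

\begin{proof}
Compare items by cost, breaking ties by index. By Theorem~\ref{thm:rank} and one
scan, the items whose ranks lie in a given interval can be listed in time $O(n)$.
If $b\ge\min\{p,\Gamma\}$, query nothing and list the ranks $1,\dots,p$.
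Otherwise, test the two inequalities of Theorem~\ref{thm:main}. If they hold, $J$
is given by one interval of ranks and $V$ by two.
\end{proof}

\section{Conclusion}\label{sec:conc}

To solve problem~\eqref{eq:CU} with selection query sets, it is enough to meet
every answer with some safe selection of cost at most $V$, and the pigeonhole
principle supplies one. This selection need not be the cheapest for the answer
received, which is why no best reply has to be analyzed. Since
Observation~\ref{obs:cost} applies to $I=[n]$ as well, the proof also explains why
the optimal value does not depend on $q$. Under Assumption~\ref{ass} and for
$n\ge m$, fewer than $p+\Gamma-2b-1$ queries cannot guarantee a safe selection,
while exactly that many are as good in the worst case as querying every item.

\end{document}
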